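# On the Number of Particles Needed for Infinite Swapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite swapping samples a Gibbs measure with several diffusing particles whose temperatures are set by their current energies. It uses no normalization constants, but in dimension $d$ it typically needs about $\sqrt d$ particles. We ask how many are needed by the best reversible diffusion whose invariant density and temperatures are fixed functions of the energies. We consider potentials on a torus with polynomial Poincaré constants in each well and at the highest temperature. The wells are assumed to share, up to a fixed and not too small error, an unknown free energy that is analytic and $O(d)$ in a given complex neighborhood of the interval of inverse temperatures. The least number of particles that guarantees an inverse polynomial large deviation rate on this class is $\log d/\log R+O(\log\log d)$, where $R$ is a conformal invariant of the neighborhood. It is attained by an explicit scheme in which the temperature ladder rotates. On the same class, infinite swapping on any fixed ladder needs at least a constant times $\sqrt{d/\log d}$ particles.

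## 1. Introduction

Averages under a Gibbs measure $\mu_\beta(dx)=e^{-\beta V(x)}dx/Z(\beta)$ are usually computed from the trajectory of a Markov process. When $V$ has several deep wells, the trajectory can take very long to visit them all. Parallel tempering addresses this by running $K$ particles on a ladder of inverse temperatures and exchanging them at random times.

Dupuis, Liu, Plattner and Doll [3] showed that in continuous time the large deviation rate of the empirical measure increases with the swap rate, and they identified the limit of infinitely fast swapping. In this limit the particles solve
$$dY_k=-\nabla V(Y_k)\,dt+\sqrt{2\tau_k}\,dW_k,\qquad k=1,\dots,K,\tag{1.1}$$
where $\tau_k$ is a fixed function of the $K$ energies. The invariant density is proportional to
$$\sum_j\exp\Big(-\sum_{k=1}^K\beta^j_k\,V(y_k)\Big),\tag{1.2}$$
where the vector $\beta^j$ runs through the permutations of the ladder. They also considered subgroups of permutations, among them a cyclic one.

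The $j$th term of (1.2) has mass $\prod_kZ(\beta_k^j)$. For permutations these masses are equal, which is why the method never needs to know $Z$. In return, every temperature must have its own particle. Since the energy distributions at neighboring temperatures have to overlap, a system with $d$ degrees of freedom calls for about $\sqrt d$ particles [1, 7]. Is this the cost of not knowing $Z$, or only the cost of using permutations?

To see why it might be the latter, note that the masses need only be comparable. Consider the ladders
$$\beta_k(\theta)=\bar\beta+h\cos(\theta+2\pi k/K).$$
Turning $\theta$ by $2\pi/K$ is a cyclic permutation. Intermediate angles give new ladders, and a full turn takes each particle continuously through all temperatures. The sum $\sum_k\log Z(\beta_k(\theta))$ is a multiple of the trapezoidal rule for a periodic function. If $\log Z$ is analytic and of size $d$, the sum depends on $\theta$ only through an error of order $Kde^{-cK}$. Thus $O(\log d)$ particles suffice to cancel the unknown normalization constants.

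The closest earlier construction we know is the conveyor belt method of Hahn and Hünenberger [6] for free energy calculations. They move equally spaced replicas rigidly around a loop in a coupling parameter, and observe that the total free energy flattens as replicas are added. The idea of a rigid rotation is theirs. Their loop is piecewise linear, and for a quadratic free energy of size $d$ its corners leave an imbalance of order $d/K$. The exponential accuracy of the trapezoidal rule on an analytic loop is classical [17].

Existing analyses of infinite swapping [4, 13] and spectral gap bounds for parallel tempering [8, 16, 18] keep the ladder fixed. Other methods use fewer particles by tempering only part of the system [9], by using known or learned values of $Z$ [11, 12], or by accepting or rejecting whole annealing trajectories [2, 14]. We are not aware of an earlier logarithmic bound for a diffusion such as (1.1), or of a lower bound that covers all such diffusions.

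Our first goal is to turn the cancellation into a rate of convergence. We assume Poincaré inequalities in each well and at the highest temperature, and that the wells share an analytic free energy up to a bounded error. Theorem 3.2 then gives an explicit deviation bound.

Our second goal is to show that the number of particles is optimal, including its leading constant. Theorem 4.1 compares rotation with every reversible diffusion whose invariant density and temperatures are fixed functions of the energies. The density need not be a mixture of Gibbs measures. The lower bound requires that the permitted error not be too small. It does not apply to adaptive methods or to methods that accept or reject trajectories.

Section 2 describes the schemes, the performance criterion and the potentials. Section 3 constructs the rotating scheme, and Section 4 determines the number of particles. The longer proofs are collected in an appendix.

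## 2. Diffusion models with $K$ particles

### 2.1. Model setup

Let $S=(\mathbb R/4\mathbb Z)^d$, with normalized Lebesgue measure $dx$, and let $V:S\to\mathbb R$ be Lipschitz. Fix $J=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$. The target is $\mu=\mu_{\beta_+}$. We write $\nu(f)$ for $\int f\,d\nu$.

**Definition 2.1.** A *scheme with $K$ particles* consists of smooth functions $p,\tau_1,\dots,\tau_K,w_1,\dots,w_K$ on $\mathbb R^K$ such that
$$p>0,\qquad 0<\tau_k\le1/\beta_-,\qquad w_k\ge0,\qquad \sum_kw_k>0.$$

A scheme may depend on $d$, but not on $V$. Given $V$, its functions are evaluated at $(V(y_1),\dots,V(y_K))$. Let $P$ be the probability measure on $S^K$ with density proportional to $p$. Let $\mathbf Y$ be the $P$-reversible diffusion with Dirichlet form
$$\mathcal E(g)=\sum_{k=1}^K\int\tau_k\,|\nabla_{y_k}g|^2\,dP,$$
started from $P$. The approximation to $\mu$ is the weighted empirical measure
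$$\eta_T=\frac{\int_0^T\sum_kw_k\,\delta_{Y_k(t)}\,dt}{\int_0^T\sum_kw_k\,dt}.$$

**Example 2.2.** Take a list of vectors $\beta^0,\dots,\beta^{m-1}\in J^K$ in which the value $\beta_+$ occurs. For $v\in\mathbb R^K$ set
$$p(v)=\sum_je^{-\beta^j\cdot v},\qquad \rho_j(v)=\frac{e^{-\beta^j\cdot v}}{p(v)},\qquad \tau_k=\sum_j\frac{\rho_j}{\beta_k^j},\qquad w_k=\sum_{j:\,\beta_k^j=\beta_+}\rho_j.\tag{2.1}$$
Since $\partial_k(p\tau_k)=-p$, the diffusion is (1.1). Moreover
$$\rho_j\,dP=q_j\,dP_j,\qquad P_j=\bigotimes_k\mu_{\beta_k^j},\qquad q_j\propto\prod_kZ(\beta^j_k),\qquad\sum_jq_j=1.\tag{2.2}$$
By (2.2) and the ergodic theorem, $\eta_T\Rightarrow\mu$ almost surely for every $V$.

If the list consists of all permutations of one vector, this is the full infinite swapping model of [3]. A subgroup of permutations gives a partial infinite swapping model. The mixture point of view is developed in [10].

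### 2.2. Rate of convergence by large deviations

Following [3], we judge a scheme by the exponential decay of the probability that its empirical measure is wrong. To obtain a single number, put
$$I(V)=\inf_A\ \liminf_{T\to\infty}-\frac1T\log\mathbb P\Big\{|\eta_T(A)-\mu(A)|\ge\tfrac14\Big\},$$
where $A$ ranges over the Borel subsets of $S$. Our bounds on $I(V)$ come from estimates that hold at every finite $T$.

### 2.3. Assumptions on the potential

For $R>1$, let $E_R$ be the open region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $R$. It contains the disc of radius
$$r=\tfrac12(R+R^{-1})-1$$
about each point of $[-1,1]$.

A *chart* is a bounded, injective, analytic map $\chi:E_R\to\mathbb C$ that takes $[-1,1]$ increasingly onto $J$. We write $\Omega=\chi(E_R)$. The simplest chart is affine. In general $\Omega\setminus J$ is conformally equivalent to the annulus $1<|z|<R$, so $\Omega$ and $J$ determine $R$.

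A probability measure $\nu$ has Poincaré constant at most $C_P$ if $\operatorname{Var}_\nu f\le C_P\,\nu(|\nabla f|^2)$ for all Lipschitz $f$.

**Condition 2.3** (with constants $N\ge1$, $B\ge0$, $C_P$). Up to a null set, $S$ is partitioned into finitely many nonempty open sets $O_a$, called wells, with the following properties.

1. The measure $\mu_{\beta_-}$ and all the measures $\mu_\beta(\cdot\,|\,O_a)$, $\beta\in J$, have Poincaré constant at most $C_P$.
2. There are constants $c_a$ and an analytic function $F$ on $\Omega$, real on $J$ and with $|F|\le N$, such that $Z_a(\beta)=\int_{O_a}e^{-\beta V}dx$ satisfies
$$|\log Z_a(\beta)-F(\beta)-c_a|\le B,\qquad\beta\in J.$$

The scheme knows neither $F$ nor the wells. The number of wells is unrestricted, and no mixing between them is assumed for $\beta>\beta_-$. If the wells are exchanged by symmetries of $V$ and $Z$ has no zeros in $\overline\Omega$, then part 2 holds with $F=\log Z$ and $B=0$.

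Part 2 prevents the probability of a well from growing or shrinking by more than a factor $e^{2B}$ along $J$. The corresponding hypothesis for parallel tempering in [18] restricts only growth under cooling. We make no claim under that weaker hypothesis.

## 3. Infinite swapping with a rotating ladder

### 3.1. Construction

Fix a chart, and let $m$ be a multiple of $2K$. The *rotating scheme* is (2.1) for the list
$$\beta^j_k=\chi\Big(\cos2\pi\Big(\frac jm+\frac kK\Big)\Big),\qquad j=0,\dots,m-1,\quad k=1,\dots,K.$$
For each $k$ there is exactly one index $j^+(k)$ at which $\beta_k^j=\beta_+$, and exactly one index $j^-(k)$ at which $\beta_k^j=\beta_-$. Define
$$\varepsilon=\frac{2KN}{R^K-1}.$$

**Lemma 3.1.** *If $F$ is analytic on $\Omega$ and $|F|\le N$, then there is a number $F_0$ such that $|\sum_kF(\beta_k^j)-KF_0|\le\varepsilon$ for all $j$.*

*Proof.* The function $F(\chi((z+z^{-1})/2))$ is analytic and bounded by $N$ on $R^{-1}<|z|<R$. Its Laurent coefficients therefore satisfy $|F_l|\le NR^{-|l|}$. Summing over $K$ equally spaced points of the unit circle removes every $l$ not divisible by $K$. The remaining terms with $l\ne0$ contribute at most $2KN\sum_{l\ge1}R^{-lK}=\varepsilon$. ∎

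Three features of the scheme deserve mention.

1. **Balance.** Suppose $\log Z$ extends analytically to $\Omega$ with $|\log Z|\le N$. Then $e^{-2\varepsilon}\le mq_j\le e^{2\varepsilon}$, with no assumption on wells. For small $\varepsilon$, each particle has nearly the law of simulated tempering with exact weights.
2. **Cost of the weights.** The coefficients (2.1) take $O(mK)$ operations once the energies are known. No sum over $K!$ permutations appears.
3. **Discrete time.** One may draw $j$ with probability $\rho_j$ and then move the particles independently by kernels that preserve $\mu_{\beta_k^j}$. This preserves $P$. We analyze only the diffusion.

### 3.2. Rate of convergence

The next result is proved in Section 5.2.

**Theorem 3.2.** *Assume Condition 2.3, and let $m\ge16\pi\sqrt{KN}/r$ be a multiple of $2K$. Put*
$$\Gamma=26\,\beta_+C_P\,m^2\,e^{10KB+2\varepsilon}.$$
*Then the rotating scheme has spectral gap at least $1/\Gamma$. For all measurable $f:S\to[0,1]$, all $\delta\in(0,1]$ and all $T>0$,*
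$$\mathbb P\{|\eta_T(f)-\mu(f)|\ge\delta\}\le2\exp\Big(-\frac{\delta^2T}{40\,\Gamma}\Big).$$
*In particular, $I(V)\ge1/(640\,\Gamma)$.*

For a fixed chart, $N=O(d)$ and $B=0$, take $K=\lceil\log_R(d\log d)\rceil$ and the least permitted $m$. Then $\varepsilon=O(1)$ and $\Gamma=O(C_P\,d\log d)$. Since the constants are explicit, the chart may also depend on $d$.

**Example 3.3.** Let $V(x)=-\sum_iH_i\cos\pi x_i$ with unknown $H_i\in[0,d]$, and let $J=[1/d,1]$. The wells are the $2^d$ cubes of side 2 centered on $2\mathbb Z^d$.

Within a well, each coordinate has a symmetric unimodal density on an interval of length 2. At $\beta_-$, each coordinate has a density bounded above and below by absolute constants. Hence $C_P=O(1)$.

Also $Z(\beta)=\prod_iI_0(\beta H_i)$, where the Bessel function $I_0$ has only imaginary zeros and $|\log I_0(z)|\le C|z|$ for $|\arg z|\le1/2$. Take $\chi(u)=d^{(u-1)/2}$ and $R=1+1/\log d$. Condition 2.3 holds with $B=0$ and $N=O(d^2)$. Thus $\lceil4\log^2d\rceil$ particles give $\Gamma=O(d^2\log^6d)$, although the barriers can have height $2d$.

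## 4. The number of particles

Fix $J$, a chart $\chi$, and constants $M>0$ and $B$. Let $\mathcal V_d$ be the class of potentials that satisfy Condition 2.3 with this $B$, with $N=Md$ and with $C_P=d^2$. Any larger fixed power of $d$ could replace $d^2$.

**Theorem 4.1.** *There is $B_0=B_0(J)$ such that the following hold for $B\ge B_0$ and all large $d$. The constants $c,C>0$ do not depend on $d$ or on the scheme.*

*(a) The rotating scheme with $K=\lceil\log_Rd\rceil$ and the least $m$ permitted in Theorem 3.2 satisfies $I(V)\ge d^{-C}$ for all $V\in\mathcal V_d$.*

*(b) For every scheme with $K\le\log_Rd-8\log_R\log d$, there is $V\in\mathcal V_d$ with $I(V)\le e^{-c\log^2d}$. If $K\le(1-\gamma)\log_Rd$ for a fixed $\gamma>0$, the bound improves to $\exp(-d^{c(\gamma)})$ with $c(\gamma)>0$.*

*(c) There is a single $V\in\mathcal V_d$ such that every full or partial infinite swapping model, on any ladder of $K\le c\sqrt d$ values in $J$, has $I(V)\le CK^3e^{-cd/K^2}$.*

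By (a) and (b), the least number of particles that gives an inverse polynomial rate throughout $\mathcal V_d$ is
$$\frac{\log d}{\log R}+O(\log\log d).$$
By (c), permutations of a fixed ladder need at least a constant times $\sqrt{d/\log d}$. The case $K=1$ of (c) shows that the ordinary diffusion at the target temperature can be exponentially slow on this class.

The same $R$ appears in (a) and (b) for the following reason. A set of $K$ energies is determined by its first $K$ Chebyshev moments. When $R^K$ is well below $d$, the class has room to perturb the entropy substantially in each of these $K$ directions. Some such perturbation nearly freezes all $K$ moments, and this leaves a range of energies that the particles almost never enter. When $R^K\ge d$, the $K$th direction is no longer available. The rotating points $\cos(\theta+2\pi k/K)$ exploit this: they keep the first $K-1$ moments fixed and move the $K$th.

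**Remark 4.2.** Finite smoothness cannot replace analyticity. If $F$ is only required to have $s$ derivatives of size $O(d)$ on $J$, then every scheme with an inverse polynomial rate on the resulting class needs a positive power of $d$ particles. This is shown at the end of Section 5.3.

## 5. Appendix

### 5.1. Preliminary results

We use four standard facts.

- The Poincaré constant of a product measure is at most the largest constant of its factors.
- A log-concave density on a convex domain of diameter $D$ has Poincaré constant at most $D^2/\pi^2$ [5].
- (Koebe) An injective analytic map $\chi$ on the disc of radius $r$ about $u$ covers the disc of radius $r|\chi'(u)|/4$ about $\chi(u)$.
- (Markov) A polynomial $Q$ of degree $K$ satisfies $\|Q'\|_\infty\le K^2\|Q\|_\infty$ on $[-1,1]$.

Let $\mathcal L$ be the generator of a scheme and let $H$ be bounded and measurable. The Feynman–Kac formula and the spectral theorem for $\mathcal L+H$ give
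$$\mathbb E\,e^{\int_0^TH(\mathbf Y(t))dt}\le\exp\Big(T\sup_{P(g^2)=1}\big[P(Hg^2)-\mathcal E(g)\big]\Big);\tag{5.1}$$
see [19]. The supremum may be restricted to Lipschitz $g$. For such $g\neq0$, Jensen's inequality applied to the spectral measure of $g$ gives
$$\mathbb E\Big[g(\mathbf Y(0))\,e^{\int_0^TH(\mathbf Y(t))dt}\,g(\mathbf Y(T))\Big]\ge P(g^2)\exp\Big(T\,\frac{P(Hg^2)-\mathcal E(g)}{P(g^2)}\Big).\tag{5.2}$$

### 5.2. Lower bound on the rate

Assume the hypotheses of Theorem 3.2. As in [13, 18], we treat fluctuations within wells and between wells separately.

For a vector of wells $\mathbf a=(a_1,\dots,a_K)$, let $O_{\mathbf a}=\prod_kO_{a_k}$ and $P_{j,\mathbf a}=P_j(\cdot\,|\,O_{\mathbf a})$. Let $\sigma$ be the product probability measure with $\sigma(\mathbf a)\propto\prod_ke^{c_{a_k}}$, and put $\Theta=e^{2KB}$. Condition 2.3 and Lemma 3.1 give
$$\Theta^{-1}\le\frac{P_j(O_{\mathbf a})}{\sigma(\mathbf a)}\le\Theta,\qquad q_j\ge\frac{e^{-2\varepsilon}}{\Theta m}.\tag{5.3}$$
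Fix a Lipschitz function $g$ on $S^K$, and write $\bar g_j(\mathbf a)=P_{j,\mathbf a}(g)$.

#### 5.2.1. One step of the rotation

**Lemma 5.1.** *For $0\le j\le m-2$ and all $\mathbf a$,*
$$\big(\bar g_{j+1}(\mathbf a)-\bar g_j(\mathbf a)\big)^2\le4\Theta^2\big(\operatorname{Var}_{P_{j,\mathbf a}}g+\operatorname{Var}_{P_{j+1,\mathbf a}}g\big).$$

*Proof.* Fix $k$, and write $\beta=\beta_k^j=\chi(u)$ and $\beta'=\beta_k^{j+1}=\chi(u')$. Then $|u-u'|\le2\pi/m\le r/8$. Let $u_*$ maximize $\chi'$ between $u$ and $u'$, and put $s=r\chi'(u_*)/4$.

By Koebe's theorem, $\Omega$ contains the disc of radius $s$ about $\chi(u_*)$. The interval between $\beta$ and $\beta'$ contains $\chi(u_*)$ and has length at most $\chi'(u_*)|u-u'|\le s/2$. On this interval Cauchy's estimate gives $|F''|\le8N/s^2$. Therefore
$$\Big|\frac{F(\beta)+F(\beta')}2-F\Big(\frac{\beta+\beta'}2\Big)\Big|\le\frac{N(\beta-\beta')^2}{s^2}\le\frac{16N}{r^2}\Big(\frac{2\pi}m\Big)^2\le\frac1{4K}.$$
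It follows that
$$\alpha:=\int\sqrt{dP_{j,\mathbf a}\,dP_{j+1,\mathbf a}}=\prod_k\frac{Z_{a_k}\big((\beta_k^j+\beta_k^{j+1})/2\big)}{\sqrt{Z_{a_k}(\beta_k^j)\,Z_{a_k}(\beta_k^{j+1})}}\ge\frac{e^{-1/4}}{\Theta}.$$

Integrate the identity $\bar g_{j+1}-\bar g_j=(g-\bar g_j)-(g-\bar g_{j+1})$ against $\sqrt{dP_{j,\mathbf a}\,dP_{j+1,\mathbf a}}$. By the Cauchy–Schwarz inequality, $\alpha|\bar g_{j+1}-\bar g_j|$ is at most the sum of the two standard deviations. Square, and use $2e^{1/2}<4$. ∎

#### 5.2.2. A Poincaré inequality at every angle

The estimator uses only the $K$ angles $j^+(k)$. We therefore bound the fluctuations under each $P_j$ separately.

**Lemma 5.2.** *There is a number $g_*$ such that $P_j((g-g_*)^2)\le\Gamma\,\mathcal E(g)$ for every $j$.*

*Proof.* Let $D_j=P_j(|\nabla g|^2)$ and $D=\sum_jD_j$. By (2.2) and (5.3),
$$D\le\beta_+\Theta\,m\,e^{2\varepsilon}\,\mathcal E(g).\tag{5.4}$$
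Tensorization gives
$$\sum_{\mathbf a}P_j(O_{\mathbf a})\operatorname{Var}_{P_{j,\mathbf a}}g\le C_PD_j.\tag{5.5}$$
Write $\|\cdot\|$ for the norm of $L^2(\sigma)$. Lemma 5.1, (5.3) and (5.5) yield
$$\Sigma:=\sum_{i=0}^{m-2}\|\bar g_{i+1}-\bar g_i\|^2\le8\Theta^3C_PD.$$

Let
$$\Delta_k=\sigma(\cdot\,|\,a_1,\dots,a_k)-\sigma(\cdot\,|\,a_1,\dots,a_{k-1}).$$
These are mutually orthogonal projections, and their sum subtracts the mean. Since $\sigma$ is a product measure, $\Delta_k$ annihilates functions that do not depend on $a_k$.

Take $i=j^-(k)$, so that particle $k$ is at the highest temperature. Let $g'=\int g\,\mu_{\beta_-}(dy_k)$ and $\bar g'(\mathbf a)=P_{i,\mathbf a}(g')$. The function $\bar g'$ does not depend on $a_k$. By (5.3), Jensen's inequality and the Poincaré inequality for $\mu_{\beta_-}$,
$$\|\Delta_k\bar g_i\|^2\le\|\bar g_i-\bar g'\|^2\le\Theta\,P_i((g-g')^2)\le\Theta C_PD_i.$$
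For arbitrary $j$, telescoping between $j$ and $j^-(k)$ gives
$$\|\Delta_k\bar g_j\|^2\le2\Theta C_PD_{j^-(k)}+2m\sum_{i=0}^{m-2}\|\Delta_k(\bar g_{i+1}-\bar g_i)\|^2.$$
The indices $j^-(k)$ are distinct. Summing over $k$, we obtain $\operatorname{Var}_\sigma\bar g_j\le2\Theta C_PD+2m\Sigma$.

Set $g_*=\sigma(\bar g_0)$. Then $(\sigma(\bar g_j)-g_*)^2\le m\Sigma$. Since $m\ge2$,
$$\|\bar g_j-g_*\|^2\le2\Theta C_PD+3m\Sigma\le25\,m\,\Theta^3C_PD.$$
By (5.3) and (5.5),
$$P_j((g-g_*)^2)\le C_PD_j+\Theta\|\bar g_j-g_*\|^2\le26\,m\,\Theta^4C_PD.$$
Now apply (5.4). ∎

#### 5.2.3. Proof of Theorem 3.2

Averaging Lemma 5.2 with the weights $q_j$ gives the bound on the spectral gap.

For the deviation bound, put $\psi_k=f(y_k)-\mu(f)-\delta$ and $H=\sum_kw_k\psi_k$. Then $\eta_T(f)-\mu(f)\ge\delta$ exactly when $\int_0^TH\,dt\ge0$.

Let $P(g^2)=1$ and $x=(\Gamma\mathcal E(g))^{1/2}$. Lemma 5.2 gives $1\le2g_*^2+2x^2$. For $j=j^+(k)$ we have $P_j(\psi_k)=-\delta$ and $-2\le\psi_k\le1$. Expanding $g$ about $g_*$,
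$$P_j(\psi_kg^2)\le-\delta g_*^2+4|g_*|x+x^2\le-\frac\delta2g_*^2+\Big(\frac8\delta+1\Big)x^2\le-\frac\delta4+\frac{10}\delta x^2.$$
Let $\bar q=\sum_kq_{j^+(k)}$ and $s=\delta/(10\,\Gamma\bar q)$. By (2.2),
$$sP(Hg^2)-\mathcal E(g)\le-\frac{\delta^2}{40\,\Gamma}.$$
Apply (5.1) to $sH$ and use Chebyshev's inequality. The other tail follows on replacing $f$ by $1-f$. ∎

*Proof of Theorem 4.1(a).* Here $R^K\ge d$, so $\varepsilon\le4MK$. Also $K=O(\log d)$ and $m^2=O(d\log d)$. Hence $\Gamma$ is bounded by a power of $d$. ∎

### 5.3. Upper bounds on the rate

In this section $d$ is large. The constants $c,C$ depend only on $J$, $\chi$ and $M$, and may change from line to line.

#### 5.3.1. Potentials with a prescribed free energy

Put
$$n=\kappa d,\qquad\kappa=\min\Big\{\frac1{8\beta_+^2},\ \frac M{\sup_{\beta\in\Omega}|\beta|^2}\Big\}.$$
Call $G\in C^2(J)$ *admissible* if $|G'|\le\sqrt n$ and $|G''|\le n/2$. For such $G$ and $b\in J$, define
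$$\Phi(b)=G(b)-\frac{nb^2}2,\qquad\ell(b)=\exp\frac{\Phi(b)-\Phi(\beta_-)}d.$$
For large $d$,
$$\tfrac12nb\le-\Phi'(b)\le\tfrac32nb,\qquad\Phi''+(\Phi')^2/d\le0.$$
Thus $\ell$ is concave and decreasing, with $\ell(\beta_-)=1$, $\ell\ge1/2$ and $|\ell'|\ge\kappa\beta_-/4$.

Let $\|x\|$ denote the sup-norm distance from $x\in S$ to $2\mathbb Z^d$. Define
$$b(x)=\ell^{-1}\big(\max\{\|x\|,\ell(\beta_+)\}\big),\qquad V_G(x)=-n\,b(x).$$
The wells are the $2^d$ open cubes of side 2 centered on $2\mathbb Z^d$. The function $b$ is $C$-Lipschitz and equals $\beta_-$ on their faces. Since $-\ell^{-1}$ is convex and increasing, $V_G$ is convex on each well.

Let $\lambda_G$ be the law of $b(x)$ under $dx$. For $b\in J$,
$$\lambda_G([b,\beta_+])=\ell(b)^d=e^{\Phi(b)-\Phi(\beta_-)}.$$
So $\lambda_G$ consists of the density $-\Phi'e^{\Phi-\Phi(\beta_-)}$ and an atom at $\beta_+$. In particular,
$$\tfrac12\,e^{G-G(\beta_-)}\le\frac{d\lambda_G}{d\lambda_0}\le\tfrac32\,e^{G-G(\beta_-)}.\tag{5.6}$$

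**Lemma 5.3.** *Let $G$ be admissible and $V=V_G$. Part 1 of Condition 2.3 holds with $C_P=d^2$. The approximation of $\log Z_a$ in part 2 holds on $J$ with $F(\beta)=n\beta^2/2+G(\beta)$ and an error $B_0$ that depends only on $J$. Moreover,*
$$\mu_\beta\{|b(x)-\beta|\ge h\}\le Ce^{-nh^2/4},\qquad\beta\in J,\ h>0.\tag{5.7}$$
*Consequently $V_G\in\mathcal V_d$ if $B\ge B_0$ and $G$ extends analytically to $\Omega$ with $|G|\le Md/2$.*

*Proof.* Let $\xi(b)=-n(b-\beta)^2/2+G(b)-G(\beta)$. Integration by parts gives
$$Z(\beta)=\int e^{n\beta b}\lambda_G(db)=e^{F(\beta)-\Phi(\beta_-)}\Big(e^{\xi(\beta_-)}+n\beta\int_Je^{\xi(b)}\,db\Big).$$
Since $|G'|\le\sqrt n$, we have $\xi(b)\le1-n(b-\beta)^2/4$ on $J$, and $\xi(b)\ge-3/2$ when $|b-\beta|\le n^{-1/2}$. The expression in parentheses therefore lies between two positive multiples of $\sqrt n$ that depend only on $J$. As $Z_a=2^{-d}Z$, this proves the claim about $F$.

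Under $\mu_\beta$, the law of $b(x)$ has density at most $C\sqrt n\,e^{\xi}$ and an atom of mass at most $Ce^{\xi(\beta_+)}$. This gives (5.7).

On each well $\mu_\beta$ is log-concave, so its Poincaré constant there is at most $4d/\pi^2\le d$.

It remains to treat $\mu_{\beta_-}$ on all of $S$. The formula for $Z$ gives $Z(\beta_-)\le C\sqrt n\,e^{n\beta_-^2}$. Since $b(x)\ge\beta_-$, it follows that $dx\le C\sqrt n\,d\mu_{\beta_-}$. Let $\bar f$ be the function that equals the $\mu_{\beta_-}$-average of $f$ on each well. The wells have equal masses under both measures, and $dx$ has Poincaré constant $4/\pi^2<1$. Hence
$$\operatorname{Var}_{\mu_{\beta_-}}\bar f=\operatorname{Var}_{dx}\bar f\le2\int(f-\bar f)^2dx+2\int|\nabla f|^2dx\le C\sqrt n\,(d+1)\,\mu_{\beta_-}(|\nabla f|^2).$$
Adding the variance within wells gives a Poincaré constant of at most $Cd^{3/2}\le d^2$. The last assertion follows from the choice of $\kappa$. ∎

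#### 5.3.2. The rate in terms of an energy window

Call $U=[b_1-h,b_1]\subset J$ a *window* if $\beta_+-b_1\ge h\ge C_0d^{-1/2}$. Here $C_0$ is chosen so that the right side of (5.7) is at most $1/2$.

Let $S'$ be the union of the wells whose centers have first coordinate 0. These are half of the wells. Define
$$\phi=\min\{1,(b_1-b(x))^+/h\}\ \text{ on }S',\qquad\phi=1\ \text{ elsewhere},\qquad g(\mathbf y)=\prod_k\phi(y_k).$$
Since $b=\beta_-$ on the faces of the wells, $\phi$ is Lipschitz, and
$$|\nabla\phi|\le Ch^{-1}1_{\{b(x)\in U\}}\quad\text{a.e.}\tag{5.8}$$

**Lemma 5.4.** *For every scheme, every admissible $G$ and every window, $I(V_G)\le\mathcal E(g)/P(g^2)$.*

*Proof.* Let $A=\{x\in S':b(x)\ge b_1\}$. By symmetry and (5.7), $\mu(A)\ge1/4$.

Apply (5.2) with $H=-s\sum_k1_A(y_k)$. Then $Hg^2=0$ and $0\le g\le1$. Letting $s\to\infty$ shows that, with probability at least
$$P(g^2)\exp\big(-T\,\mathcal E(g)/P(g^2)\big),$$
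the particles spend no time in $A$ up to time $T$. On this event $\eta_T(A)=0$, whatever the weights are. ∎

*Proof of Theorem 4.1(c).* Take $G=0$. Some open subinterval of $J$ of length $|J|/(K+1)$ contains no value of the ladder. Its middle third has length $h=|J|/(3K+3)$, and it is a window if $K\le c\sqrt d$.

For each $\beta$ on the ladder, (5.7) and (5.8) give $\mu_\beta(|\nabla\phi|^2)\le Ch^{-2}e^{-nh^2/4}$, while $\mu_\beta(\phi^2)\ge1/2$. Each $P_j$ is a product of such measures, so
$$P_j(|\nabla g|^2)\le CKh^{-2}e^{-nh^2/4}P_j(g^2).$$
Sum with the weights $q_j$ and apply Lemma 5.4. ∎

#### 5.3.3. A tilt that empties an interval

A general scheme has no ladder, so the window must be created by the choice of $G$. We average over a tilt to force concentration, a device familiar from spin glass theory [15].

Let $\mathsf T_l$ be the Chebyshev polynomials. For $\mathbf u\in[-1,1]^K$ put $s_l(\mathbf u)=\sum_k\mathsf T_l(u_k)$. Given a probability measure $\nu$ on $[-1,1]^K$ and $\mathbf t\in\mathbb R^K$, let $\nu_{\mathbf t}$ be the probability measure proportional to $\exp(\sum_{l=1}^Kt_ls_l)\,\nu$.

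**Lemma 5.5.** *For every $\nu$ and $L>0$, there are $\mathbf t\in[-L,L]^K$ and an interval $U_0\subset[-1,1]$ of length $1/(2K^2)$ such that*
$$\nu_{\mathbf t}\{u_k\in U_0\text{ for some }k\}\le2K\exp\Big(-\frac L{1600K^6}\Big).$$

*Proof.* We first make the moments concentrate. Put $\zeta=1/(20K^2)$ and $\alpha=\zeta L/(2K^2)$. The function $\Psi(\mathbf t)=\log\nu(e^{\sum t_ls_l})$ is convex, and $|\partial_l\Psi|\le K$. Consider its second differences
$$\Psi_l(\mathbf t)=\Psi(\mathbf t+\alpha e_l)+\Psi(\mathbf t-\alpha e_l)-2\Psi(\mathbf t)=\int_{-\alpha}^\alpha(\alpha-|x|)\,\partial_l^2\Psi(\mathbf t+xe_l)\,dx.$$
They are nonnegative, and $\int_{\mathbb R}\Psi_l\,dt_l\le2K\alpha^2$. Averaging over $[-L,L]^K$ gives a point $\mathbf t$ at which $\sum_l\Psi_l\le K^2\alpha^2/L$.

Let $\mathbf u,\mathbf u'$ be independent with law $\nu_{\mathbf t}$. The expectation of $\exp(\pm\alpha[s_l(\mathbf u)-s_l(\mathbf u')])$ is $e^{\Psi_l(\mathbf t)}$. Therefore
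$$\max_{l\le K}|s_l(\mathbf u)-s_l(\mathbf u')|\le\zeta\tag{5.9}$$
fails with probability at most
$$2K\exp(K^2\alpha^2/L-\alpha\zeta)=2K\exp\big(-L/(1600K^6)\big).$$
Fix a value of $\mathbf u'$ for which the conditional probability of failure obeys the same bound. It suffices to find an interval that is avoided by every $\mathbf u$ satisfying (5.9).

Consider the polynomial
$$\Pi_{\mathbf u}(z)=\prod_k(1-2u_kz+z^2)=\exp\Big(-2\sum_{l\ge1}s_l(\mathbf u)\frac{z^l}l\Big),$$
where the second equality holds for $|z|<1$. By (5.9),
$$\Pi_{\mathbf u}-\Pi_{\mathbf u'}\equiv\Pi_{\mathbf u'}\,(e^X-1)\pmod{z^{K+1}}$$
for a polynomial $X$ whose coefficients have absolute sum at most $2K\zeta$.

Let $\Lambda=\max_{|z|=1}|\Pi_{\mathbf u'}(z)|$. Every coefficient of $\Pi_{\mathbf u'}$ is bounded by $\Lambda$. So the coefficients of $\Pi_{\mathbf u}-\Pi_{\mathbf u'}$ in degrees $0,\dots,K$ are bounded by $(e^{2K\zeta}-1)\Lambda$. Both polynomials are palindromic of degree $2K$, so the same bound holds in all degrees. On $|z|=1$ we obtain
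$$|\Pi_{\mathbf u}-\Pi_{\mathbf u'}|\le(2K+1)\big(e^{1/(10K)}-1\big)\Lambda\le\Lambda/3.$$

Put $Q_{\mathbf u}(x)=\prod_k(x-u_k)$. Since $\Pi_{\mathbf u}(z)=(2z)^KQ_{\mathbf u}((z+z^{-1})/2)$, the last bound says that
$$\|Q_{\mathbf u}-Q_{\mathbf u'}\|_\infty\le\tfrac13\|Q_{\mathbf u'}\|_\infty\quad\text{on }[-1,1].$$
By Markov's polynomial inequality, $|Q_{\mathbf u'}|\ge\frac12\|Q_{\mathbf u'}\|_\infty$ on some interval $U_0\subset[-1,1]$ of length $1/(2K^2)$. This interval depends only on $\mathbf u'$, and $Q_{\mathbf u}$ has no zero in it. ∎

#### 5.3.4. Combining the estimates

*Proof of Theorem 4.1(b).* Fix a scheme with $K\le d^{1/32}$, and let $0<L\le d^{1/4}$. Let $\nu$ be the law of $(\chi^{-1}(b(y_k)))_{k\le K}$ under $P$ for the potential $V_0$. Take $\mathbf t$ and $U_0$ from Lemma 5.5, and set
$$G=\sum_{l=1}^Kt_l\,\mathsf T_l\circ\chi^{-1}.$$
Markov's polynomial inequality gives $|G'|+|G''|\le CLK^5\le Cd^{13/32}$ on $J$. Hence $G$ is admissible.

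For the potential $V_G$, the law of $\mathbf b=(b(y_k))_{k\le K}$ under $P$ is proportional to $p(-n\mathbf b)\,\lambda_G^{\otimes K}(d\mathbf b)$. By (5.6), its image under $\chi^{-1}$ is at most $3^K\nu_{\mathbf t}$.

The lower half of $\chi(U_0)$ has length $h\ge c/K^2$, and so it is a window. By (5.8) and Lemma 5.5,
$$\mathcal E(g)\le CK^6\,3^K\exp\big(-L/(1600K^6)\big).$$
The measure $P$ is invariant under translating any one particle by $2e_1$. Thus with probability $2^{-K}$ no particle is in $S'$, and $P(g^2)\ge2^{-K}$. Lemma 5.4 gives
$$I(V_G)\le CK^6\,6^K\exp\big(-L/(1600K^6)\big).\tag{5.10}$$

On $E_R$ we have $|\mathsf T_l|\le R^l$, so $|G|\le LR^{K+1}/(R-1)$ on $\Omega$. By Lemma 5.3, $V_G\in\mathcal V_d$ whenever
$$L\le c_1\,d\,R^{-K},\qquad c_1=\frac{M(R-1)}{2R}.$$

If $K\le\log_Rd-8\log_R\log d$, take $L=c_1\log^8d$. Then $L/K^6\ge c\log^2d$, while the prefactor in (5.10) is polynomial in $d$. This proves the first assertion. For the second, take $L=c_1d^{\min\{\gamma,1/5\}}$. ∎

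Finally we justify Remark 4.2. Take $L=d^{1/4}$ and $K\le d^{\min\{1/32,\,1/(4s+2)\}}$. The derivatives of $G$ up to order $s$ are $O(LK^{2s+1})=O(d^{3/4})$, so those of $F$ are $O(d)$. On the other hand, (5.10) gives $I(V_G)\le\exp(-cd^{1/16})$.

## References

[1] Y. F. Atchadé, G. O. Roberts and J. S. Rosenthal, Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo, *Stat. Comput.* 21 (2011), 555–568.

[2] A. J. Ballard and C. Jarzynski, Replica exchange with nonequilibrium switches, *Proc. Natl. Acad. Sci. USA* 106 (2009), 12224–12229.

[3] P. Dupuis, Y. Liu, N. Plattner and J. D. Doll, On the infinite swapping limit for parallel tempering, *Multiscale Model. Simul.* 10 (2012), 986–1022; arXiv:1110.4984.

[4] P. Dupuis and G.-J. Wu, Analysis and optimization of certain parallel Monte Carlo methods in the low temperature limit, arXiv:2011.05423.

[5] V. Ferone, C. Nitsch and C. Trombetti, A remark on optimal weighted Poincaré inequalities for convex domains, *Rend. Lincei Mat. Appl.* 23 (2012), 467–475.

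[6] D. F. Hahn and P. H. Hünenberger, Alchemical free-energy calculations by multiple-replica λ-dynamics: the conveyor belt thermodynamic integration scheme, *J. Chem. Theory Comput.* 15 (2019), 2392–2419.

[7] K. Hukushima and K. Nemoto, Exchange Monte Carlo method and application to spin glass simulations, *J. Phys. Soc. Japan* 65 (1996), 1604–1608.

[8] H. Lee and Z. Shen, Improved bound for mixing time of parallel tempering, arXiv:2304.01303.

[9] P. Liu, B. Kim, R. A. Friesner and B. J. Berne, Replica exchange with solute tempering, *Proc. Natl. Acad. Sci. USA* 102 (2005), 13749–13754.

[10] J. Lu and E. Vanden-Eijnden, Infinite swapping replica exchange molecular dynamics leads to a simple simulation patch using mixture potentials, arXiv:1212.0931.

[11] E. Marinari and G. Parisi, Simulated tempering: a new Monte Carlo scheme, *Europhys. Lett.* 19 (1992), 451–458.

[12] A. Martinsson, J. Lu, B. Leimkuhler and E. Vanden-Eijnden, The simulated tempering method in the infinite switch limit with adaptive weight learning, *J. Stat. Mech.* (2019), 013207.

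[13] G. Menz, A. Schlichting, W. Tang and T. Wu, Ergodicity of the infinite swapping algorithm at low temperature, arXiv:1811.10174.

[14] R. M. Neal, Sampling from multimodal distributions using tempered transitions, *Stat. Comput.* 6 (1996), 353–366.

[15] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[16] P. Rudzis, Spectral gap bounds for parallel tempering derived from the partition function, arXiv:2612.04551.

[17] L. N. Trefethen and J. A. C. Weideman, The exponentially convergent trapezoidal rule, *SIAM Rev.* 56 (2014), 385–458.

[18] D. B. Woodard, S. C. Schmidler and M. Huber, Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions, *Ann. Appl. Probab.* 19 (2009), 617–640.

[19] L. Wu, A deviation inequality for non-reversible Markov processes, *Ann. Inst. H. Poincaré Probab. Statist.* 36 (2000), 435–445.
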